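\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Critical Dwell Time for Online Learning and Predictive Control
of Heterogeneous Dynamics under Frozen Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frozen locomotion policy responds differently under different unobserved
conditions. We determine how often these conditions may change before online
learning and model predictive control (MPC) can no longer keep the tracking
error bounded. The residual dynamics are assumed linear in $p$ unknown
parameters that switch at hidden times. Disturbances are bounded, and the MPC
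is assumed globally input-to-state stable for each fixed model in a known
convex set. Heterogeneity is measured by an index $\Gamma$, which is at most
$rB^2$ when the conditions span an unknown $r$-dimensional subspace and the
normalized responses are bounded by $B$. A recursive learner is proposed that
learns its own adaptation gain without condition labels, offline data, or
persistent excitation. It keeps the error bounded at a dwell time of order
$\Gamma$, independent of $p$. Apart from finitely many steps, the error bound
is also independent of $p$. When the MPC has a common Lyapunov function with
robustness margin $\epsilon$, the threshold is asymptotically
$\tau_c=\Gamma/\epsilon^2$. Below $\tau_c$, some plant with sufficiently many
parameters defeats every deterministic controller. A finite search over gains
succeeds at dwell time $(\sqrt{\tau_c}+2)^2$, and the recursive learner succeeds
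at $4(\sqrt{\tau_c}+1)^2$. In the same setting with bounded residuals, the
learner's long-run mean tracking error is worst-case optimal up to a constant
factor.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} closed-loop response of a frozen locomotion policy depends
on payload, terrain, and contact, none of which the controller above it
observes. Zhang \emph{et al.}~\cite{zhang} demonstrated that accounting for this
heterogeneity in an online residual model improves loco-manipulation accuracy.
Their learner estimates the response under reference conditions and suppresses
the other responses. They leave open how to track under nonreference conditions
and whether the loop formed by the learner, the MPC, and the policy is stable.
Both issues lead to one question: \emph{How often may the hidden conditions
change if a controller must learn all of them online and keep its tracking
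error bounded?}

Conventional adaptation answers in terms of the size of the model. Each change
is relearned in a $p$-dimensional parameter space, and the state can grow while
this happens. The admissible time between changes, called the dwell time,
therefore increases with $p$, even if only two conditions alternate
(Proposition~\ref{prop:diag}). A richer model then needs a slower environment.
Methods that adapt only a small latent vector avoid this
cost~\cite{rma,neuralfly,omac}, but they rely on offline training or on known
boundaries between conditions.

Learning the latent structure inside the loop raises two difficulties. First, a
large prediction error can indicate either a poor model or a recent switch, and
the controller cannot tell which. Second, a small average error does not imply
stability. A regret bound summed from time zero allows errors to be
concentrated in arbitrarily long bursts, during which the state grows
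exponentially.

To resolve both difficulties, the latent structure is stored in the gain matrix
of a least-mean-square (LMS) learner. The gain is enlarged only when errors
arrive faster than the admissible switches can explain. Each enlargement is
shown to move the gain toward an unknown ideal gain, even though the learner
never finds out which of its data straddle a switch. Hence only finitely many
enlargements occur.

This paper makes three contributions, under
Assumptions~\ref{as:model}--\ref{as:mpc}:
\begin{enumerate}
\item A learner is proposed that uses $O(p^2)$ operations per output coordinate
and one convex projection per step. It enlarges its gain at most linearly many
times in $p$, up to a logarithmic factor, over an infinite horizon and for
arbitrary closed-loop data (Theorem~\ref{thm:finite}).

\item The resulting closed loop is shown to have bounded tracking error from
every initial state, including when the residual grows linearly with that
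error. For given MPC constants and heterogeneity index, neither the dwell time
nor the ultimate bound depends on $p$ (Theorem~\ref{thm:stable}).

\item For MPC with a common Lyapunov function, the worst-case dwell time of
deterministic controllers is determined asymptotically, and the learner is
within a factor of four of it (Theorem~\ref{thm:critical}). Lower bounds also
match the orders of its error exponents, up to a logarithm for the peak, and
its mean error for bounded residuals (Theorem~\ref{thm:lower}).
\end{enumerate}
The results are theoretical, and no experiments are reported.

\section{Related Work}
\subsection{Adaptive Control of Switching Dynamics}
Classical adaptive laws tolerate parameter jumps that are small on average in a
fixed metric~\cite{middleton}. K\"ohler~\cite{kohler} combines a fixed-gain LMS
law with nonlinear MPC and bounds the tracking error by the path length of the
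parameters. That result also covers input limits and measurement noise, and it
is regional for unstable plants. The no-regret MPC of~\cite{navsalkar} treats
switching dynamics through gradient methods whose cost on each interval depends
on the parameter diameter. These bounds do not improve when conditions recur or
share structure.

For unknown switched linear systems, data-driven designs either collect
exciting data again after each switch~\cite{rotulo} or use recorded data from
each mode~\cite{eising}. Supervisory control selects among given
candidates~\cite{sun}. Searching through all candidates is a general route to
stability~\cite{martensson}, but their number is exponential in $p$. Finitely
many mistakes suffice to control one fixed unknown plant~\cite{ho}, although an
exponential transient is then unavoidable~\cite{chenhazan}. Our closed-loop
argument follows the mistake counting of~\cite{ho} and the average dwell-time
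analysis of~\cite{hespanha}. Our lower bounds use the adversarial sign choice
of~\cite{chenhazan}.

\subsection{Latent Structure and Long-Term Memory}
Online meta-adaptive control~\cite{omac} learns a representation shared by
several environments. It knows their boundaries, and its guarantee for the
bilinear model used here requires the latent vector to be revealed after each
environment. In online learning, reuse of recurring modes is called long-term
memory~\cite{koolen,assos}. The closest result is that of Herbster \emph{et
al.}~\cite{herbster}, who use a matrix factorization of the modes to obtain an
efficient kernel classifier for hidden switches. Their bound is summed from time
zero and contains logarithms of the horizon, so it does not give a fixed dwell
time for stability.

Our learner uses the energy inequality of LMS~\cite{hassibi} and projections in
the log-determinant divergence~\cite{davis}. Enlarging a matrix along an
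accumulated step resembles covariance matrix adaptation~\cite{hansen}. To our
knowledge, the finite bound on the number of enlargements under hidden
switching and the resulting dwell-time threshold are new.

\section{Problem Statement}
Following~\cite{zhang}, the robot under its frozen policy is modeled by
\begin{equation}
x_{k+1}=f_{\rm nom}(x_k,u_k)+B_d d_k ,
\label{eq:plant}
\end{equation}
where $u_k$ collects the locomotion and manipulator commands. The state is
measured, and the residual $d_k\in\mathbb R^{n_d}$ is recovered after each
transition. Let $s_k=(x_k,o_k,u_k)$, where $o_k$ is the policy observation, and
let $H(s_k)\in\mathbb R^{n_d\times p}$ be a known feature matrix. The scalar
$z_k=z_k(x_k)\ge0$ is the error to be regulated, such as a norm of the
end-effector and posture errors. All norms are Euclidean or spectral, and
$\|v\|_V^2=v^\top Vv$.

The data are normalized by a known scale $\nu_k>0$, and
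$H_k:=H(s_k)/\nu_k$. In the \emph{growing case},
$\nu_k=\max\{\nu_0,z_k\}$ for a design constant $\nu_0>0$, so the residual can
destabilize the plant. In the \emph{bounded case}, $\nu_k=1$, which covers the
random Fourier features of~\cite{zhang} after rescaling.

\begin{assumption}[Latent-Conditioned Residual]\label{as:model}
There are a known closed convex set $\Theta\subset\mathbb R^p$ containing $0$,
an unknown matrix $W$ with $\|W\|\le R$, and unobserved vectors $\xi_k$ with
$\|\xi_k\|\le1$, such that
\begin{equation}
d_k=H(s_k)\theta_k^\star+n_k,\qquad \theta_k^\star=W\xi_k\in\Theta .
\end{equation}
At every step, and for every $\theta\in\Theta$,
\begin{equation}
\begin{gathered}
\|H_k\|\le1,\qquad \|H_k\theta\|\le B,\\
\|H_kW\|^2\le\Gamma,\qquad \|n_k\|\le\sigma\nu_k ,
\end{gathered}
\end{equation}
where $R$, $\sigma$, and $\Gamma\ge B^2>0$ are known.
\end{assumption}

The term $n_k$ includes noise and representation error. No distribution is
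assumed for $o_k$, $\xi_k$, or $n_k$, and each may depend on the past. We call
$\Gamma$ the \emph{heterogeneity index}. It is small when the conditions have
few degrees of freedom, however complicated their responses are.

\begin{proposition}[Index of a Low-Dimensional Family]\label{prop:index}
Suppose the parameters $\theta_k^\star\in\Theta$ have norm at most $R_0$ and lie
in a subspace of dimension $r$, and that $\|H_k\theta\|\le B$ on $\Theta$. Then
$W$ and $\xi_k$ can be chosen with $\Gamma=rB^2$ and $R=\sqrt r R_0$.
\end{proposition}

In particular, $K$ arbitrary conditions have index at most $KB^2$. Their squared
Euclidean distances, which govern fixed-gain adaptation, can be of order $pB^2$.

\begin{assumption}[Switching Rate]\label{as:dwell}
For known integers $1\le S\le T$, the vector $\xi_k$ changes at most $S$ times
within any $T$ consecutive steps. Write $\tau:=T/S$.
\end{assumption}

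If every condition lasts at least $\tau$ steps, we say that the \emph{minimum
dwell time} is $\tau$. Assumption~\ref{as:dwell} then holds with $T=S\tau$ for
every $S$. An average dwell time $\tau_a>1$ with chatter bound $N_0$ is covered
by $S=\lceil N_0+T/\tau_a\rceil$ for large $T$.

\begin{assumption}[Robustness of the MPC for a Fixed Model]\label{as:mpc}
There are constants $\rho\in[0,1)$, $L>0$, $\gamma\ge1$ and functions $J_k$ with
$z_k(x)\le J_k(x,\theta)\le\gamma z_k(x)$ for $\theta\in\Theta$. Whenever $u_k$
is computed by the MPC with model $\theta\in\Theta$,
\begin{equation}
J_{k+1}(x_{k+1},\theta)\le\rho J_k(x_k,\theta)+L\|d_k-H(s_k)\theta\| .
\label{eq:iss}
\end{equation}
\end{assumption}

Assumption~\ref{as:mpc} does not involve learning or switching. Two standard
designs satisfy it.
\begin{itemize}
\item Suppose $z_{k+1}$ is $L$-Lipschitz in the residual, and the predicted
error can be reduced to $\rho z_k$ in one step for every model in $\Theta$.
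Adding this contraction constraint to an MPC gives $J=z$ and $\gamma=1$. This is
the case of a \emph{common Lyapunov function}, and it describes a manipulator
with enough authority to cancel the predicted base motion.
\item Suppose the models are linear and stabilizable, $\Theta$ is compact, and
$z_k=\|x_k\|$. Unconstrained quadratic MPC with state weight $I$ and Riccati
terminal weight $X_\theta$ gives $J=\|x\|_{X_\theta}$,
$\gamma^2=\max_\theta\|X_\theta\|$, $\rho^2=1-\gamma^{-2}$, and
$L=\gamma\|B_d\|$. Underactuated plants are included.
\end{itemize}
Define the \emph{robustness margin} and the \emph{critical dwell time} by
\begin{equation}
\epsilon:=\frac{1-\rho}{L},\qquad \tau_c:=\frac{\Gamma}{\epsilon^2}.
\end{equation}
Theorem~\ref{thm:critical} justifies the second name.

\begin{problem}[Stable Online Learning under Hidden Switching]
Choose the MPC model $\theta_k\in\Theta$ from past data, without knowing $W$,
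$\xi_k$, or the switching times, so that $z_k$ remains bounded. Determine the
smallest dwell time at which this is possible.
\end{problem}

\section{Method}
\subsection{Online Learning of the Adaptation Gain}
If $W$ were known, LMS could use the ideal gain $WW^\top/\Gamma$. Started from
zero on noise-free data from one condition, its squared errors would sum to at
most $\Gamma$, whatever the value of $p$. A larger sum therefore indicates that
either the gain is too small or a switch has occurred.

Algorithm~\ref{alg:main} maintains an inverse gain $V\succ0$. It has a
tolerance $\delta\in(0,1/10]$ and a dead zone $\beta\ge0$, and it uses
\begin{equation}
\ell:=2(1+6\delta)\Gamma+\frac{2\tau\sigma^2}{\delta},\qquad
\Lambda:=1+\frac{R^2}{\Gamma}.
\label{eq:budget}
\end{equation}
Time is divided into \emph{epochs}, and epochs into \emph{windows}. Each window
starts from $\theta=0$ and closes when its accumulated squared error reaches
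$\ell$. An epoch ends after $T$ steps or $2S$ closed windows, whichever comes
first.

The gain changes in two ways. The \emph{cap} reduces it just enough to make the
current LMS step nonexpansive. Let $A_k=H_kV^{-1}H_k^\top$ have eigenvalues
$w_i$. Let $C_k$ have the same eigenvectors and eigenvalues
$1-1/\max\{1,w_i\}$. The cap is
\begin{equation}
V\leftarrow V+H_k^\top C_kH_k .
\label{eq:cap}
\end{equation}
At steps inside the dead zone, set $C_k=0$. When window $j$ closes, the learner
records $g_j=V\theta$ and $q_j=\theta^\top V\theta$. If $2S$ windows close in
one epoch, the \emph{expansion} enlarges the gain by
\begin{equation}
V\leftarrow V-\frac{\delta}{4S}\sum_{j=1}^{2S}\frac{g_jg_j^\top}{q_j}.
\label{eq:expand}
\end{equation}
A ratio with $q_j=0$ is read as zero. Both changes have low rank, so $V$ and
$V^{-1}$ can be maintained in $O(n_dp^2+n_d^3)$ amortized operations per step.

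\begin{algorithm}[t]
\caption{Online Learning of the Residual and Its Gain}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\Theta$, $\Gamma$, $R$, $\sigma$, $S$, $T$, $\delta$, $\beta$
\STATE $V\gets I/\Lambda$, and set $\theta$, $E$, $j$, $t$ to zero
\FOR{$k=0,1,\ldots$}
\STATE Apply the MPC input for $\theta_k:=\theta$ and measure $d_k$
\STATE $e_k\gets d_k/\nu_k-H_k\theta_k$, \quad $t\gets t+1$
\IF{$\|e_k\|>\beta$}
\STATE Apply the cap \eqref{eq:cap}
\STATE $\theta\gets\arg\min_{\theta'\in\Theta}
\|\theta'-\theta-V^{-1}H_k^\top e_k\|_V$
\STATE $E\gets E+\|e_k\|^2$
\ENDIF
\IF{$E\ge\ell$}
\STATE $j\gets j+1$, \quad $g_j\gets V\theta$, \quad
$q_j\gets\theta^\top V\theta$
\STATE Set $\theta$ and $E$ to zero
\ENDIF
\STATE If $j=2S$, apply the expansion \eqref{eq:expand}
\STATE If $j=2S$ or $t=T$, set $\theta$, $E$, $j$, $t$ to zero
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Evidence from a Window without a Switch]\label{lem:window}
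Under Assumption~\ref{as:model}, suppose a window $\mathcal J$ closes with
record $(g,q)$ and $\xi_k$ is constant on $\mathcal J$. Then
\begin{equation}
\frac{g^\top WW^\top g}{q}\ge(1-\delta)\ell-\frac{|\mathcal J|\sigma^2}{\delta}
-4\Gamma\sum_{k\in\mathcal J}\tr C_k .
\end{equation}
\end{lemma}

The current gain satisfies $g^\top V^{-1}g/q\le1$. Apart from the noise and cap
terms, Lemma~\ref{lem:window} says that the ideal gain is more than twice as
large in the direction $g$. A window containing a switch gives no such
evidence, but its ratio is still nonnegative. At least half of the $2S$ windows
contain no switch, so the \emph{average} ratio exceeds one. The expansion uses
only this average.

\begin{theorem}[Finite Learning of the Gain]\label{thm:finite}
Under Assumptions~\ref{as:model} and~\ref{as:dwell}, $V$ remains positive
definite, and Algorithm~\ref{alg:main} performs at most
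\begin{equation}
M:=\frac{4p}{\delta^2}\log\frac{\Lambda}{\delta}
\label{eq:M}
\end{equation}
expansions over the infinite horizon.
\end{theorem}

Consequently, all but at most $M$ epochs last the full $T$ steps. Neither the
number of switches nor the elapsed time appears in \eqref{eq:M}, and $W$ need
not be identifiable from the data.

\subsection{Closed-Loop Stability}
Let $\chi_k=1$ if $\theta_{k+1}\ne\theta_k$, and $\chi_k=0$ otherwise. Define
\begin{align}
\eta&:=\beta+\sqrt{\frac{2\ell}{\tau}}+\frac{4\sqrt\Gamma+2\sigma}{\tau},
\label{eq:eta}\\
c&:=L\eta+\Big(\frac{2\ell}{\beta^2}+3\Big)\frac{\log\gamma}{\tau}.
\label{eq:c}
\end{align}
If $\gamma=1$, the last term is omitted and $\beta=0$ is allowed.

\begin{lemma}[Error within an Epoch]\label{lem:epoch}
If $\|e_k\|\le2\sqrt\Gamma+\sigma$ for all $k$, which holds under
Assumption~\ref{as:model}, then every epoch $\mathcal E$ satisfies
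\begin{gather}
\sum_{k\in\mathcal E}\|e_k\|\le T\eta,\label{eq:epocherr}\\
\sum_{k\in\mathcal E}\big(L\|e_k\|+\chi_k\log\gamma\big)\le cT .
\label{eq:epochcost}
\end{gather}
\end{lemma}

The quantity $cT$ bounds the logarithmic growth that prediction errors and
model changes can cause in one epoch. A full epoch also provides a contraction
of $(1-\rho)T$. Only the finitely many short epochs can leave a deficit.

\begin{theorem}[Stability of the Learning and Control Loop]\label{thm:stable}
Let Assumptions~\ref{as:model}--\ref{as:mpc} hold in the growing case, and
suppose $\lambda:=1-\rho-c>0$. Then Algorithm~\ref{alg:main} ensures, for every
initial state and every $k$,
\begin{equation}
z_k\le e^{(M+2)cT}\max\{\nu_0,\gamma z_0e^{-\lambda k}\}.
\label{eq:peak}
\end{equation}
Moreover,
\begin{equation}
z_k\le e^{2cT}\nu_0
\label{eq:ultimate}
\end{equation}
at all but at most $[McT+\log^+(\gamma z_0/\nu_0)]/\lambda$ steps $k\ge1$, where
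$\log^+y=\max\{0,\log y\}$.
\end{theorem}

The model dimension enters only through $M$. It affects the transient, but not
the stability condition or the bound \eqref{eq:ultimate}. Any known bound on
$\|n_k\|$ can be accommodated by raising $\nu_0$, which lowers $\sigma$ and
preserves the other bounds in Assumption~\ref{as:model}. The next result gives
explicit settings and removes the need to know $\Gamma$ and the dwell time.

\begin{corollary}[Explicit and Self-Tuned Dwell Time]\label{cor:tune}
Let Assumptions~\ref{as:model} and~\ref{as:mpc} hold in the growing case, with
$\Gamma\ge\epsilon^2$ and $\sigma=\epsilon/(120\sqrt h)$, where
$h:=1+(\log\gamma)/(1-\rho)$. Put
\begin{equation}
\tau_0(\Gamma):=\lceil500\,h\,\Gamma/\epsilon^2\rceil ,
\end{equation}
and use $\delta=1/10$, $\beta=\epsilon/4$, $S=1$, and $T=\tau_0(\Gamma)$.

(i) If the minimum dwell time is at least $\tau_0(\Gamma)$, the conclusions of
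Theorem~\ref{thm:stable} hold with $c=\frac23(1-\rho)$ and
$M=400\,p\log(10\Lambda)$.

(ii) If $\Gamma$ is unknown, start from the guess $\max\{B^2,\epsilon^2\}$.
Double the guess and restart whenever the number of expansions exceeds the
corresponding $M$. If the minimum dwell time is at least $\tau_0(2\Gamma)$, then
$\limsup_k z_k\le\nu_0\exp[\frac43(1-\rho)\tau_0(2\Gamma)]$.
\end{corollary}

By Proposition~\ref{prop:index}, a dwell time of order $r$ therefore suffices
for an unknown $r$-dimensional family, for fixed $B$ and fixed MPC constants.

\subsection{Tracking Precision for Bounded Residuals}
In the bounded case with $\gamma=1$, \eqref{eq:iss} already implies boundedness.
The relevant question is the size of the error.

\begin{theorem}[Mean Tracking Error]\label{thm:precision}
Let Assumptions~\ref{as:model}--\ref{as:mpc} hold in the bounded case with
$\gamma=1$. With $\delta=1/10$ and $\beta=0$, Algorithm~\ref{alg:main} ensures,
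for every $N\ge1$,
\begin{equation}
\begin{aligned}
\frac1N\sum_{k=1}^Nz_k\le{}&
\frac{9\sigma+7\sqrt{\Gamma/\tau}}{\epsilon}\Big(1+\frac{(M+1)T}{N}\Big)\\
&+\frac{\rho z_0}{(1-\rho)N}.
\end{aligned}
\end{equation}
\end{theorem}

The average is taken over all conditions, with none singled out as a reference.
Its limiting bound is again independent of $p$.

\section{Fundamental Limits}
Throughout this section, $\gamma=1$ and $\tau$ is an integer minimum dwell
time. The lower bounds use a test plant with state $x=(x^1,x^2)$, error
$z=|x^1|+L|x^2|$, and dynamics
\begin{equation}
x^1_{k+1}=\rho z_k,\qquad x^2_{k+1}=d_k-u_k .
\label{eq:test}
\end{equation}
The observation $o_k\in\{1,\ldots,p\}$ selects one parameter, so that
$H(s_k)\theta$ is $\nu_k$ times entry $o_k$ of $\theta$. Take $B=\sqrt\Gamma$ and
$\Theta=[-B,B]^p$. Then
\begin{equation}
z_{k+1}=\rho z_k+L|d_k-u_k| ,
\label{eq:testz}
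\end{equation}
and the one-step MPC $u_k=H(s_k)\theta$ satisfies Assumption~\ref{as:mpc}.

\subsection{Critical Dwell Time}
\begin{theorem}[Threshold for Stabilization]\label{thm:critical}
In (i) and (ii), let Assumptions~\ref{as:model} and~\ref{as:mpc} hold in the
growing case with $\gamma=1$. Suppose $\|n_k\|$ has a known bound and $\nu_0$ is
chosen large enough.

(i) If $\tau\ge4(\sqrt{\tau_c}+1)^2$, a suitable tuning of
Algorithm~\ref{alg:main} keeps $z_k$ bounded.

(ii) If $\tau\ge(\sqrt{\tau_c}+2)^2$, a controller that searches a finite list
of gains keeps $z_k$ bounded.

(iii) If $\tau<\tau_c$ and $p\ge\tau$, then for every deterministic causal
controller of \eqref{eq:test} in the growing case, some admissible noise-free
sequence makes $z_k$ diverge exponentially. This holds even if $W$ and the
switching times are revealed. For $\rho=0$ and $L=1$, it also holds for the
linear plant $x_{k+1}=F_kx_k+u_k$ with $x_0\ne0$, $\|F_k\|_F^2\le\Gamma$, and
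state dimension at least $\tau+1$.
\end{theorem}

Thus the worst-case dwell time over all plants in the class is
$(1+o(1))\tau_c$ as $\tau_c\to\infty$. Hiding the latent structure and the
switching times does not change the leading term. The list in (ii) has
exponential size, and the recursive learner avoids it at the cost of a factor
of four.

\subsection{Unavoidable Tracking Error}
\begin{theorem}[Lower Bounds on the Error]\label{thm:lower}
Fix a deterministic causal controller of \eqref{eq:test}, and let
$n=\lfloor\tau_c/4\rfloor$. Each of the following holds for some admissible $W$
and sequence with minimum dwell time $\tau$.

(i) In the growing case without noise, if $1\le n\le p$, then for any $\tau$,
\begin{equation}
\limsup_k z_k\ge2(1-\rho)(2-\rho)^{n-1}\nu_0 .
\end{equation}

(ii) In the growing case without noise, if $n\ge1$, $p\ge\tau$,
$R^2\ge p\Gamma$, and $z_0=\nu_0$, then $\sup_kz_k\ge(2-\rho)^{np}\nu_0$.

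(iii) In the bounded case, if $p\ge\tau$, then
$\liminf_kz_k\ge(\sigma+\sqrt{\Gamma/\tau})/\epsilon$.
\end{theorem}

For fixed $\rho$ and $\gamma=1$, Corollary~\ref{cor:tune} gives exponents of
order $\tau_c$ in \eqref{eq:ultimate} and $\tau_cp\log(10\Lambda)$ in
\eqref{eq:peak}. Parts (i) and (ii) match them, up to the logarithm. Part (iii)
matches Theorem~\ref{thm:precision} up to a factor of nine.

\subsection{Comparison with Conventional Adaptation}
\begin{proposition}[Failure with Two Conditions]\label{prop:diag}
Consider \eqref{eq:test} in the growing case without noise, with $z_0>0$,
$u_k=H(s_k)\theta_k$, and the two conditions $\pm\sqrt\Gamma(1,\ldots,1)^\top$.
Suppose $\rho(\rho+L\sqrt\Gamma)>1$, and that the learner is deterministic and
changes only entry $o_k$ of its estimate at step $k$. Then for every
$\tau\le p$, some sequence with minimum dwell time $\tau$ makes $z_k$ diverge.
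\end{proposition}

On this plant, the hypothesis covers LMS, recursive least squares with or
without forgetting, and the posterior-weighted update of~\cite{zhang}, each
started from a diagonal gain. These learners need a dwell time exceeding $p$.
The two conditions have index $\Gamma$, so Algorithm~\ref{alg:main} needs the
same dwell time for every $p$.

\section{Conclusion}
This paper related the stability of online learning and MPC under hidden
switching to a single heterogeneity index. Learning the adaptation gain removes
the model dimension from the dwell time and from the ultimate error bound. With
a common Lyapunov function, the worst-case threshold is asymptotically
$\Gamma/\epsilon^2$, and a recursive learner is within a factor of four of it.

The analysis requires exact state measurements, bounded disturbances, and a
global form of \eqref{eq:iss}, which input limits can rule out. The policy
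observation is treated as an external signal, so nothing is proved about the
leg states. The threshold is sharp for the class defined by $\Gamma$. Smaller
classes, such as a fixed number of conditions, can admit shorter dwell times.
Whether a polynomial-time learner can remove the factor of four remains open.

\appendix
\begin{IEEEproof}[Proof of Proposition~\ref{prop:index}]
Let $\mathcal C$ be the closed convex hull of the points $\pm\theta_k^\star$.
Every $\theta\in\mathcal C$ satisfies $\|H_k\theta\|\le B$ and
$\|\theta\|\le R_0$. John's theorem~\cite{john} states that a symmetric convex
body of dimension at most $r$ lies in a centered ellipsoid that is contained in
$\sqrt r$ times the body. Write this ellipsoid for $\mathcal C$ as
$\{W\xi:\|\xi\|\le1\}$. Then $\|H_kW\|\le\sqrt rB$ and $\|W\|\le\sqrt rR_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:window}]
Let $\theta^\star=W\xi$ be the parameter on $\mathcal J$. Consider a step outside
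the dead zone, and write $V^+,\theta^+$ for the values after lines 6 and 7. Put
$\Delta=H_k(\theta^\star-\theta)$ and $\bar n=n_k/\nu_k$. Then
$e_k=\Delta+\bar n$ and $\|\Delta\|^2\le4B^2\le4\Gamma$.

By the matrix inversion lemma, $H_k(V^+)^{-1}H_k^\top=A_k(I+C_kA_k)^{-1}$. Its
eigenvalues are $\min\{1,w_i\}$. Projection onto $\Theta$ does not increase the
$V^+$-distance to $\theta^\star\in\Theta$. Therefore
\begin{align}
&\|\theta^\star-\theta^+\|_{V^+}^2-\|\theta^\star-\theta\|_V^2\nonumber\\
&\quad\le\Delta^\top C_k\Delta-2e_k^\top\Delta+\|e_k\|^2\nonumber\\
&\quad=\Delta^\top C_k\Delta-\|e_k\|^2+2e_k^\top\bar n\nonumber\\
&\quad\le4\Gamma\tr C_k-(1-\delta)\|e_k\|^2+\sigma^2/\delta .
\label{eq:step}
\end{align}
Steps inside the dead zone change nothing. Let $X$ be the right-hand side of
the lemma, and let $V_0$ and $V_1$ be the matrices at the start and close of
the window. The window starts from $\theta=0$ and closes with $E\ge\ell$ at some
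$\theta_1$. Also, $V_0\preceq V_1$. Summing \eqref{eq:step} gives
\[
\|\theta^\star-\theta_1\|_{V_1}^2\le\|\theta^\star\|_{V_0}^2-X
\le\|\theta^\star\|_{V_1}^2-X .
\]
Expanding the left side yields $2g^\top\theta^\star-q\ge X$. If $q=0$, then
$g=0$ and $X\le0$, as required. Otherwise, $\|\xi\|\le1$ implies
\[
\frac{g^\top WW^\top g}{q}\ge\frac{(g^\top\theta^\star)^2}{q}
\ge2g^\top\theta^\star-q\ge X .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
Define the comparison gain and the potential
\begin{align}
U&:=(1-2\delta)WW^\top/\Gamma+\delta I,\label{eq:U}\\
\Psi(V)&:=\tr(VU)-\log\det(VU)-p .
\end{align}
Assumption~\ref{as:model} gives
\begin{equation}
\delta I\preceq U\preceq\Lambda I,\qquad H_kUH_k^\top\preceq(1-\delta)I .
\label{eq:Ubounds}
\end{equation}
For $V\succ0$, $\Psi$ is the sum of $y-1-\log y\ge0$ over the eigenvalues $y$ of
$VU$. Initially these lie in $[\delta/\Lambda,1]$, so
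$\Psi\le p\log(\Lambda/\delta)$.

First consider a cap. By \eqref{eq:Ubounds}, it increases $\tr(VU)$ by at most
$(1-\delta)\tr C_k$. It increases $\log\det V$ by
\[
\log\det(I+C_kA_k)=\sum_i\log\max\{1,w_i\}\ge\tr C_k ,
\]
because $\log w\ge1-1/w$. Hence each cap decreases $\Psi$ by at least
$\delta\tr C_k$.

Next consider an epoch that ends with an expansion. Let $V$ be the matrix just
before the expansion, and let $\kappa$ be the sum of $\tr C_k$ over the epoch.
Only caps occur within an epoch, so $g_j^\top V^{-1}g_j\le q_j$ for every $j$.
The matrix
\[
D:=\frac{\delta}{4S}\sum_{j=1}^{2S}\frac{V^{-1/2}g_jg_j^\top V^{-1/2}}{q_j}
\succeq0
\]
therefore has trace at most $\delta/2$. The new matrix
$V^{1/2}(I-D)V^{1/2}$ is positive definite. Since $\det(I-D)\ge1-\tr D$, the
term $-\log\det V$ increases by at most
\begin{equation}
-\log(1-\delta/2)\le\delta/2+\delta^2/4 .
\label{eq:logdet}
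\end{equation}

The epoch has at most $T$ steps, so at least $S$ of its $2S$ windows contain no
switch. Apply Lemma~\ref{lem:window} to $S$ of them, and use $U\succeq0$ for the
others. With \eqref{eq:budget} and $T=S\tau$, this gives
\begin{align*}
\sum_{j=1}^{2S}\frac{g_j^\top Ug_j}{q_j}
&\ge\frac{1-2\delta}{\Gamma}\Big[S(1-\delta)\ell-\frac{T\sigma^2}{\delta}\Big]
-4\kappa\\
&\ge2S(1-2\delta)(1-\delta)(1+6\delta)-4\kappa\\
&\ge2S(1+\delta)-4\kappa .
\end{align*}
The last step uses $2\delta-16\delta^2+12\delta^3\ge0$ for $\delta\le1/10$.
Thus the expansion decreases $\tr(VU)$ by at least
$\delta(1+\delta)/2-\delta\kappa$. Together with \eqref{eq:logdet}, it changes
$\Psi$ by at most $-\delta^2/4+\delta\kappa$.

The caps of the same epoch decreased $\Psi$ by at least $\delta\kappa$. Hence an
epoch with an expansion decreases $\Psi$ by at least $\delta^2/4$, and no other
epoch increases it. Since $\Psi\ge0$, the bound \eqref{eq:M} follows.
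\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:epoch}]
Under Assumption~\ref{as:model}, $\|e_k\|\le2B+\sigma\le2\sqrt\Gamma+\sigma$. An
epoch contains at most $2S$ windows, including an unfinished one. Its steps are
of three kinds. Steps inside the dead zone contribute at most $T\beta$ to
$\sum\|e_k\|$. Steps that close a window contribute at most
$2S(2\sqrt\Gamma+\sigma)$. The squared errors of the remaining steps sum to at
most $2S\ell$, so these steps contribute at most $\sqrt{2S\ell T}$ by the
Cauchy--Schwarz inequality. This proves \eqref{eq:epocherr}.

The model changes only at steps outside the dead zone and at the end of the
epoch. For $\beta>0$, the number of such steps is at most
$2S\ell/\beta^2+2S+1\le(2\ell/\beta^2+3)T/\tau$. This proves
\eqref{eq:epochcost}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stable}]
The proof uses only Assumption~\ref{as:mpc} and three facts. Epochs have at most
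$T$ steps, each satisfies \eqref{eq:epochcost}, and at most $M$ are shorter than
$T$. These hold by Lemma~\ref{lem:epoch} and Theorem~\ref{thm:finite}.

Let $Y_k=\max\{\nu_0,J_k(x_k,\theta_k)\}$, so that $z_k\le\nu_k\le Y_k$. A change
of model multiplies $J$ by at most $\gamma$. Thus \eqref{eq:iss} gives
\[
Y_{k+1}\le\max\{\nu_0,\ \gamma^{\chi_k}(\rho+L\|e_k\|)Y_k\}.
\]
Put $y_k=\log(Y_k/\nu_0)$ and $a_k=\rho-1+L\|e_k\|+\chi_k\log\gamma$. Since
$v\le e^{v-1}$ for all $v$,
\begin{equation}
y_{k+1}\le\max\{0,y_k+a_k\}.
\label{eq:lindley}
\end{equation}
Let $m_i=1$ if a short epoch ends at step $i$, and $m_i=0$ otherwise. The steps
$j,\ldots,k-1$ contain at most $(k-j)/T$ full epochs and
$\sum_{i=j}^{k-1}m_i$ short epochs, together with parts of at most two others.
By \eqref{eq:epochcost},
\begin{equation}
\sum_{i=j}^{k-1}a_i\le2cT+\sum_{i=j}^{k-1}(cTm_i-\lambda).
\label{eq:interval}
\end{equation}
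Define $Q_0=y_0$ and $Q_{k+1}=\max\{0,Q_k+cTm_k-\lambda\}$. Unrolling this
recursion and \eqref{eq:lindley}, and comparing them through
\eqref{eq:interval}, gives $y_k\le2cT+Q_k$.

Now $Q_k\le McT+\max\{0,y_0-\lambda k\}$ and $y_0\le\log^+(\gamma z_0/\nu_0)$,
which proves \eqref{eq:peak}. Furthermore,
$Q_{k+1}\le Q_k+cTm_k-\lambda\mathbf 1\{Q_{k+1}>0\}$. Summing shows that $Q_k>0$
for at most $(y_0+McT)/\lambda$ steps $k\ge1$. At every other step,
\eqref{eq:ultimate} holds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:tune}]
Here the design value of $\tau$ is $T$, and $500h\tau_c\le T\le501h\tau_c$.
Hence $\ell=3.2\Gamma+20T\sigma^2\le4\Gamma$. Using $\sqrt\Gamma\ge\epsilon$,
\[
\eta\le(0.25+0.127+0.009)\,\epsilon .
\]
The last term of \eqref{eq:c} is at most
$131\tau_c(\log\gamma)/(500h\tau_c)\le0.262(1-\rho)$. Therefore
\eqref{eq:epochcost} holds with $c=\frac23(1-\rho)$, which proves (i).

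For (ii), consider a guess $\Gamma'\in[\Gamma,2\Gamma]$.
Assumptions~\ref{as:model} and~\ref{as:dwell} hold with this guess and
$T=\tau_0(\Gamma')$, so Theorem~\ref{thm:finite} prevents another restart. There
is thus a final stage, whose guess is at most $2\Gamma$ and which has at most
$M$ expansions. Every guess is at least $B^2$, so Lemma~\ref{lem:epoch} applies
to this stage even if its guess is below $\Gamma$. Positive definiteness of $V$
was also proved without using the index. The three facts used for
Theorem~\ref{thm:stable} therefore hold from the start of the final stage, and
\eqref{eq:ultimate} gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:precision}]
Summing $z_{k+1}\le\rho z_k+L\|e_k\|$ gives
\[
(1-\rho)\sum_{k=1}^Nz_k\le\rho z_0+L\sum_{k=0}^{N-1}\|e_k\| .
\]
The first $N$ steps meet at most $N/T+M+1$ epochs, each contributing at most
$T\eta$. Finally, $\ell=3.2\Gamma+20\tau\sigma^2$ and $\tau\ge1$ give
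$\eta\le7\sqrt{\Gamma/\tau}+9\sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:critical}]
Write $v=\sqrt{\tau_c}$. The function $(\sqrt\tau+2)/\tau$ is decreasing, and
$\sigma$ can be made arbitrarily small by raising $\nu_0$.

\emph{(i)} Take $S=1$, $T=\tau$, and $\beta=0$. Letting $\sigma\to0$ and then
$\delta\to0$ in \eqref{eq:eta} gives
\[
\frac\eta\epsilon\to\frac{2v(\sqrt\tau+2)}{\tau}
\le\frac{2v(2v+4)}{(2v+2)^2}<1 .
\]
Thus $c=L\eta<1-\rho$ for some positive $\delta$ and $\sigma$, and
Theorem~\ref{thm:stable} applies.

\emph{(ii)} Take a finite $\delta/2$-net of
$\{U:\delta I\preceq U\preceq\Lambda I\}$ in the spectral norm, and add
$\delta I/2$ to each member. The resulting list contains a matrix $P^\star$ with
$U\preceq P^\star\preceq U+\delta I$, where $U$ is given by \eqref{eq:U}.

Run Algorithm~\ref{alg:main} with $T=S\tau$, $\beta=0$, and $V=P^{-1}$ for the
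current member $P$ of the list. Use no caps or expansions, and replace $\ell$ by
$\ell'=(1+4\delta)\Gamma+2T\sigma^2/\delta$. End the epoch and move to the next
member as soon as $H_kPH_k^\top\not\preceq I$ or $S+1$ windows have closed in
that epoch.

The member $P^\star$ is never discarded. It satisfies
$H_kP^\star H_k^\top\preceq I$ by \eqref{eq:Ubounds}. If $S+1$ windows closed,
one would contain no switch. Summing \eqref{eq:step} over it with $C_k=0$, and
using $\theta^\star\theta^{\star\top}\preceq\Gamma P^\star/(1-2\delta)$, would
give
\[
(1-\delta)(1+4\delta)\Gamma\le\|\theta^\star\|_V^2\le\frac{\Gamma}{1-2\delta}.
\]
This is false, since $\delta-10\delta^2+8\delta^3>0$ for $\delta\le1/10$. Hence
only finitely many epochs are short.

As in Lemma~\ref{lem:epoch}, each epoch satisfies $\sum\|e_k\|\le T\eta'$, where
\[
\eta'=\sqrt{(S+1)\ell'/T}+(S+1)(2\sqrt\Gamma+\sigma)/T .
\]
Letting $\sigma\to0$, $\delta\to0$, and $S\to\infty$ in this order gives
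\[
\frac{\eta'}{\epsilon}\to\frac{v(\sqrt\tau+2)}{\tau}
\le\frac{v(v+4)}{(v+2)^2}<1 .
\]
The proof of Theorem~\ref{thm:stable} then applies with $c=L\eta'$.

\emph{(iii)} Let $b=\sqrt{\Gamma/\tau}>\epsilon$, and let $W$ be $\sqrt\Gamma$
times the first $\tau$ columns of $I$. Every vector with entries $\pm b$ in the
first $\tau$ positions and zeros elsewhere is an admissible condition. In each
segment of $\tau$ steps, let $o_k$ run through $1,\ldots,\tau$.

Each entry is used once in a segment, so its sign does not affect the earlier
data. The controller is deterministic, and the sign can therefore be chosen to
make $|d_k-u_k|\ge b\nu_k$. By \eqref{eq:testz}, $z_1>0$ and
$z_{k+1}\ge(\rho+Lb)z_k$, where $\rho+Lb>1$.

For the linear plant, take $\theta=\operatorname{vec}F$, $W=\sqrt\Gamma I$,
$z=\|x\|$, and the Frobenius ball of radius $\sqrt\Gamma$ as $\Theta$. Here
$\epsilon=1$, so $b>1$. Number the states of one segment $x_0,\ldots,x_\tau$.
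Write the component of $x_i$ orthogonal to $x_0,\ldots,x_{i-1}$ as $r_iv_i$,
with $\|v_i\|=1$ and $r_0=\|x_0\|$.

Suppose $F$ has been defined on $v_0,\ldots,v_{i-1}$. Then
$x_{i+1}=f+r_iFv_i$ for a vector $f$ that is already determined. Choose a unit
vector $w$ orthogonal to $x_0,\ldots,x_i$, and set $Fv_i=\pm bw$ with the sign
of $w^\top f$ (either sign if this is zero). This gives $r_{i+1}\ge br_i$. Set
$F=0$ on the orthogonal complement of $v_0,\ldots,v_{\tau-1}$. Then
$\|F\|_F^2=\tau b^2=\Gamma$ and $\|x_i\|\ge b^i\|x_0\|$ in every segment.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Each part chooses the signs of unused entries as in
Theorem~\ref{thm:critical}(iii). Note that $\rho+2L\epsilon=2-\rho$.

\emph{(i)} Let $W$ be $\sqrt\Gamma$ times the first $n$ columns of $I$, and use
entries $\pm\sqrt{\Gamma/n}$, whose magnitude is at least $2\epsilon$. Use
segments of length $\max\{\tau,n\}$, each beginning with $o_k=1,\ldots,n$. The
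first step gives $z\ge2L\epsilon\nu_0=2(1-\rho)\nu_0$. Each of the next $n-1$
steps multiplies $z$ by at least $2-\rho$. This happens in every segment.

\emph{(ii)} Let $W$ have $n$ columns with entries $\pm2\epsilon$. Then
$\|H_kW\|^2=4n\epsilon^2\le\Gamma$ and $\|W\|^2\le p\Gamma$. Use each column as
the condition for $p\ge\tau$ steps, with $o_k=1,\ldots,p$. Every one of these
$np$ steps involves an unused entry and multiplies $z$ by at least $2-\rho$.

\emph{(iii)} Use the sequence of Theorem~\ref{thm:critical}(iii) with $\nu_k=1$,
and add noise of magnitude $\sigma$ with the same sign as the entry. Then
$z_{k+1}\ge\rho z_k+L(\sqrt{\Gamma/\tau}+\sigma)$ at every step.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:diag}]
Let $o_k$ run through $1,\ldots,\tau$ in each segment. The $\tau$ normalized
predictions are then fixed before the segment starts. One of the two conditions
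makes at least half of the errors at least $\sqrt\Gamma$ in magnitude. With that
condition, \eqref{eq:testz} shows that the segment multiplies $z$ by at least
$[\rho(\rho+L\sqrt\Gamma)]^{\tau/2}>1$.
\end{IEEEproof}

\end{document}
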